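\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sn}{\mathsf s}

\begin{document}

\title{Minimax Regret of Model-Free Feedback Optimization\\ under Persistent Stochastic Inflow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the expected steady-state cost of an unknown nonlinear plant can be optimized when a random operating condition never lets the plant settle. The controller measures the condition and a noisy output. It has no state measurement, no sensitivities, and no knowledge of the law of the condition, which may be dependent and nonstationary. Suppose that the plant has finitely many states and contracts at rate $e^{-\lambda}$, that its $k$th derivatives are bounded by $\exp((a+o(1))k^2)$, and that the condition has dimension $d$. For convex costs, we prove that the minimax dynamic regret over $T$ steps is
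\[
T^{o(1)}\Big(T^{\,1-\frac{\lambda}{2(\lambda+ad)}}+\sqrt{T\Delta_T}\Big),
\]
where $\Delta_T$ is the path length of the optimum. The variation of the operating condition does not appear, and the exponent does not depend on the number of hidden states. The exponent equals $1/2$ exactly when $a=0$. Under any fixed order of smoothness, regret $T^{1-o(1)}$ is unavoidable even with exact states and linearizations along the trajectory. Without convexity, the same controller attains the same exponent against the best fixed input.
\end{abstract}

\begin{IEEEkeywords}
Steady-state optimization, stochastic feedback optimization, minimax regret, fading memory.
\end{IEEEkeywords}

\section{Introduction}

Feedback optimization steers a plant to its best steady state by using measured outputs in place of a steady-state model~\cite{hauswirth}. This substitution is justified when the plant is close to equilibrium. A designer can slow the controller down to achieve this, but cannot slow down the environment. If the operating condition fluctuates on the time scale of the plant, then every measurement is a transient, whatever the step size.

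Wind farms are in this situation, since the inflow changes while wakes are still traveling between turbines. With this application in mind, Huang and Grammatico~\cite{s2fo} posed the problem of tracking the minimizer of the steady-state cost averaged over a time-varying distribution of conditions $\theta_t$. Their stochastic sequential feedback optimization (S2FO) method extends~\cite{sfo} and linearizes the plant at each visited point. Its regret bound contains a term proportional to $V_T=\sum_{t<T}\E\|\theta_{t+1}-\theta_t\|$. The bound is therefore sublinear only when the fluctuations die out on average, which turbulence does not do.

Other guarantees meet the same obstacle or assume it away. Tracking results for linear plants rely on a constant steady-state gain~\cite{colombino,bianchin}. For nonlinear plants, model-free and gray-box methods treat fixed or deterministically varying disturbances~\cite{hefree,hegray}. The recent direct-search bounds of~\cite{robert} contain the cumulative drift and the cumulative transient mismatch. The stochastic result of~\cite{carnevale} requires one steady state to be shared by all realizations of the noise.

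This leaves a basic question: can the stochastic steady-state optimum be found from a plant that is never at steady state, and at what cost? The answer comes from comparing two small quantities. A plant with contraction rate $e^{-\lambda}$, driven by a $d$-dimensional condition, may come within $\delta$ of a given steady state with probability only about $\exp(-d\log^2(1/\delta)/(2\lambda))$. If its $k$th derivatives may be as large as $e^{ak^2}$, it can hide there a feature of width $\delta$ and height about $\exp(-\log^2(1/\delta)/(4a))$. We show that this is the only obstruction, up to subpolynomial factors, for any fixed number of hidden states.

The paper makes three contributions.
\begin{itemize}
\item We prove that the worst-case difference between the responses of two plants is bounded by a power of their mean-square difference under the actual inflow, and we find the sharp exponent (Theorem~\ref{thm:transfer}). No controllability or observability is assumed.
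\item We give a controller that uses no nominal model and has dynamic regret $T^{\nu+o(1)}+O(\sqrt{T\Delta_T\log T})$, where $\nu=1-\lambda/(2(\lambda+ad))$. It also competes with global optima of nonconvex costs (Theorem~\ref{thm:upper}). To our knowledge, no sublinear bound for this objective has been published for unknown nonlinear plants with hidden state under persistent fluctuations.
\item We prove matching lower bounds for every $a\in[0,\infty]$. We also show that the assumptions and the on-trajectory information of~\cite{s2fo} admit no polynomial rate, and that a bound on the state dimension is necessary (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Problem Formulation and Algorithm}

The plant evolves for $t\ge1$ according to
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t,\theta_t,\omega_t),\qquad y_t=g(x_t,u_t,\theta_t)+w_t .
\end{equation}
The state lies in the closed unit ball $X\subset\R^n$, and $x_1$ is arbitrary. The input set $\U\subset\R^p$ is compact and convex with nonempty interior, and $y_t\in\R^m$. The operating condition lies in $\Theta=[0,1]^d$ with $d\ge1$. The disturbance $\omega_t\in[0,1]^{d'}$ and the sensor noise $w_t$ are not measured. Both may be absent, as in~\cite{s2fo}. At time $t$, the controller chooses $u_t$ and then observes $\theta_t$ and $y_t$.

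\subsection{Steady-State Mapping and Dynamic Regret}

Fix $\rho=e^{-\lambda}\in(0,1)$ and finite numbers $M_k\ge1$, $k\ge0$, for which the limit $a:=\lim_k k^{-2}\log M_k\in[0,\infty]$ exists. Define
\begin{equation}\label{eq:exponents}
\gamma^\star:=\frac{\lambda}{\lambda+ad},\qquad \nu:=1-\frac{\gamma^\star}{2}.
\end{equation}
Analytic and Gevrey classes, for which $M_k=C^{k+1}(k!)^s$, have $a=0$.

\begin{assumption}\label{ass:plant}
The pair $(f,g)$ belongs to the class $\mathcal P$ of smooth pairs such that $f$ takes values in $X$ and, everywhere,
\[
\|\nabla_xf\|\le\rho,\qquad \|D^kf\|\le M_k,\qquad \|D^kg\|\le M_k\quad(k\ge0).
\]
\end{assumption}

Here $\|D^k\cdot\|$ is the operator norm of the $k$th derivative in all arguments.

\begin{assumption}\label{ass:inflow}
There is $c_0>0$ such that, for every $t$ and every Borel set $O\subset\Theta$,
\[
\mathbb P(\theta_t\in O\mid\theta_1,\dots,\theta_{t-1})\ge c_0\,\mathrm{vol}(O).
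\]
The $\omega_t$ are independent and uniform. The $w_t$ are independent and satisfy $\E e^{v^\top w_t}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. These three processes and the random numbers of the controller are mutually independent.
\end{assumption}

This covers independent conditions whose time-varying densities are bounded below. It also covers an AR(1) recursion projected onto $\Theta$, with a bounded trend and Gaussian innovations whose covariances are bounded above and below. In every case $V_T\ge c_0(T-1)/4$.

\begin{assumption}\label{ass:cost}
The cost $J(u,y)$ is known. On $\U\times\{\|y\|\le M_0\}$ it has a Lipschitz gradient and satisfies $|J|\le B_J$, where $B_J>0$.
\end{assumption}

A \emph{history} is a sequence $z=(z_0,z_1,\dots)$ in $\Theta$, where $z_k$ is the condition $k$ steps ago. For $\pi=(f,g)\in\mathcal P$ and a constant input $u$, write $f_k=f(\cdot,u,z_k,\omega_k)$ and set
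\begin{equation}\label{eq:H}
\xi_\pi(z_1,z_2,\dots):=\lim_{k\to\infty}f_1\circ\dots\circ f_k(0),\qquad
H_\pi(u,z):=\E_\omega\, g\big(\xi_\pi(z_1,z_2,\dots),u,z_0\big).
\end{equation}
The limit is uniform by contraction, so $H_\pi(u,\cdot)$ is continuous on the compact space of histories. The steady-state mapping and cost are
\[
h_\pi(u,\theta):=H_\pi\big(u,(\theta,\theta,\dots)\big),\qquad \tilde J_\pi(u,\theta):=J\big(u,h_\pi(u,\theta)\big).
\]
Without $\omega$, $h_\pi(u,\theta)$ is the output at the equilibrium for $(u,\theta)$. We drop the subscript for the true plant.

For a deterministic comparator $u_1^\star,\dots,u_T^\star\in\U$, define
\[
\reg(T):=\sum_{t=1}^T\big(\tilde J(u_t,\theta_t)-\tilde J(u_t^\star,\theta_t)\big),\qquad
\Delta_T:=\sum_{t<T}\|u_{t+1}^\star-u_t^\star\|,
\]
and let $S_T$ be the number of $t<T$ with $u_{t+1}^\star\ne u_t^\star$. If the conditions are independent and $u_t^\star$ minimizes $F_t(u):=\E\tilde J(u,\theta_t)$, then $\E[\reg(T)]=\E\sum_t(F_t(u_t)-F_t(u_t^\star))$. This is the criterion of~\cite{s2fo}.

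\begin{example}\label{ex:bias}
The term $V_T$ reflects a real bias of S2FO. Let the $\theta_t$ be independent and uniform on $[0,1]$. Take $f=2\theta-1$, $g=ux(2\theta-1)$, $J=u^2/2+y$, $\U=[-1,1]$, and $x_1=u_1=0$. Then $F_t(u)=u^2/2+u/3$. For a step size $\alpha\in(0,1]$, S2FO reads $u_{t+1}=(1-\alpha)u_t-\alpha x_t(2\theta_t-1)$, and its projection is never active. Hence $\E u_t=0$ for all $t$, and $\E[\reg(T)]\ge T/18$.
\end{example}

\subsection{Feedback Optimization by Sampling Models}

The controller keeps weights on a finite set of models. It scores each model on the transients that occur, and uses the model's steady-state mapping to propose inputs.

Let $b:=1+\lceil2\lambda^{-1}\log T\rceil$, and take $T$ large enough that $b\le T$. Split time into $N:=\lfloor T/b\rfloor$ blocks $I_j=\{(j-1)b+1,\dots,jb\}$. Inputs after time $Nb$ are arbitrary. Let $\mathcal N$ be a maximal $T^{-2}$-separated subset of $\mathcal P$ in the uniform norm.

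A \emph{law} proposes an input $v_j$ for block $j$, given a model $\pi$ and the conditions seen before that block. We use the following family $\mathcal A$ of laws.
\begin{itemize}
\item \emph{Gradient laws.} For each $\alpha=2^{-l}$ with $0\le l\le\lceil\log_2T\rceil$, start from a fixed point of $\U$ and set
\[
v_{j+1}=\Pi_\U\Big(v_j-\alpha\sum_{t\in I_j}\nabla_u\tilde J_\pi(v_j,\theta_t)\Big).
\]
\item \emph{Switching laws.} Let $\mathcal V$ be a minimal $1/T$-net of $\U$. For each $0\le S<N$, run the randomized exponential weights forecaster~\cite[Thm.~2.2]{cbl}. Its experts are the sequences in $\mathcal V^N$ with at most $S$ switches, and its loss in round $j$ is $\sum_{t\in I_j}\tilde J_\pi(\cdot,\theta_t)$. Its random numbers are drawn in advance.
\end{itemize}
A \emph{candidate} $i\in\mathcal I:=\mathcal N\times\mathcal A$ consists of a model $\pi_i$ and a law. We write $v_j(i)$ for its proposal.

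\begin{algorithm}[H]
\caption{Feedback Optimization by Sampling Models}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eta=N^{-\nu}/B_J$, $\beta=1/(8(\sigma^2+M_0^2))$, and $\mu_1$ uniform on $\mathcal I$
\FOR{$j=1,\dots,N$}
\STATE \textbf{Sample:} draw $i_j\sim\mu_j$ and apply $\bar u_j=v_j(i_j)$ throughout $I_j$.
\STATE \textbf{Measure:} record $y_{jb}$ and $Z_j=(\theta_{jb},\theta_{jb-1},\dots,\theta_{(j-1)b+1},0,0,\dots)$.
\STATE \textbf{Predict:} for each $i$, set $\hat y_j(i)=H_{\pi_i}(\bar u_j,Z_j)$ and $\hat J_j(i)=b^{-1}\sum_{t\in I_j}\tilde J_{\pi_i}(v_j(i),\theta_t)$.
\STATE \textbf{Reweight:} $\mu_{j+1}(i)\propto\mu_j(i)\exp\big(-\eta\hat J_j(i)-\beta\|y_{jb}-\hat y_j(i)\|^2\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm needs $T$, $\sigma$, $J$, and the class $\mathcal P$. It does not need $c_0$, $\Delta_T$, or $S_T$. The optimistic term $\eta\hat J_j$ is taken from Feel-Good Thompson sampling~\cite{zhang}.

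\subsection{Comparison with Closely Related Results}

\paragraph*{Identification and online control}
Single-trajectory bounds for nonlinear systems typically use measured states. They either control the error under the distribution of the data~\cite{ziemann} or assume finitely many unknown parameters~\cite{musavi}. Online policy optimization~\cite{lin} targets the cost incurred along the trajectory, so accuracy on that trajectory is enough. Our objective is evaluated at steady states that the data may never approach closely.

\paragraph*{Off-policy evaluation}
Recovering $h$ amounts to evaluating the policy that holds $\theta$ fixed. For partially observed Markov decision processes with finitely many actions, Hu and Wager~\cite{huwager} show that mixing and overlap alone give a minimax rate that is polynomially slower than the parametric rate. Their exponent depends on the overlap. In our setting the overlap constant $c_0$ drops out of the exponent because the number of states is fixed. Theorem~\ref{thm:lower}(iv) is an analogue of their obstruction.

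\paragraph*{Techniques}
Compactness of composition operators of analytic contractions goes back to Ruelle~\cite{ruelle}; see~\cite{jezequel} for ultradifferentiable classes. The determinant argument in Lemma~\ref{lem:product} adapts those used for GMRES~\cite{moret} and for greedy reduced bases~\cite{dpw}. We apply it to products of different operators while controlling a second seminorm. Lemma~\ref{lem:mixed} uses a standard tensor decomposition for functions of mixed smoothness~\cite{dtu}. The decoupling step in the regret proof follows~\cite{russo,zhang}. Small-deviation estimates of the kind used in the lower bound are classical~\cite{dll}.

\section{Main Results}

We first bound steady-state errors by transient errors. We then derive the regret bound and show that it cannot be improved. All proofs are in the Appendix. Constants $C,c>0$ may change from line to line. They depend only on the dimensions, $\U$, $J$, $\rho$, $(M_k)$, $c_0$, $\sigma$, and any exponents fixed in the statement at hand.

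\subsection{Preliminary Results}\label{sec:pre}

The first lemma plays the role that the Cayley--Hamilton theorem plays for linear systems.

\begin{lemma}\label{lem:product}
Let $E$ be a real vector space with norms $\|\cdot\|\le\|\cdot\|_+$ and a seminorm $\sn\le C_{\sn}\|\cdot\|$. Let $D\ge1$ be an integer and $\kappa=1/(80D)$. Suppose that $\|\varphi\|\le\epsilon\|\varphi\|_+$ on a subspace of codimension at most $D$. Let $\mathcal S_1,\dots,\mathcal S_{2D}$ be linear maps of $E$ with $\|\mathcal S_j\varphi\|_+\le\kappa\|\varphi\|$ and $\sn(\mathcal S_j\varphi)\le\sn(\varphi)$ for all $\varphi$. Then
\[
\sn(\mathcal S_{2D}\cdots\mathcal S_1\varphi)\le\tfrac18\,\sn(\varphi)+C_{\sn}\,\epsilon^D\|\varphi\|\qquad(\varphi\in E).
\]
\end{lemma}

In the next two lemmas, $a<\infty$, and $\Psi$ is one coordinate of $H_\pi(u,\cdot)-H_{\pi'}(u,\cdot)$ for arbitrary $\pi,\pi'\in\mathcal P$ and $u\in\U$.

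\begin{lemma}\label{lem:memory}
For every $\Gamma>0$ there is $C_\Gamma$ such that, whenever $z$ and $z'$ agree in entries $0,\dots,L$,
\[
|\Psi(z)-\Psi(z')|\le\tfrac14\|\Psi\|_\infty+C_\Gamma e^{-\Gamma L}.
\]
\end{lemma}

Ordinary fading memory~\cite{boyd} gives the bound $C\rho^L$. By that bound, a discrepancy of size $\epsilon$ might only be visible after order $\log(1/\epsilon)$ prescribed conditions, an event whose probability is at most a power of $\epsilon$. Lemma~\ref{lem:memory} shows that $o(\log(1/\epsilon))$ conditions suffice.

For a tail $\zeta=(z_{L+1},z_{L+2},\dots)$, let $\Psi_{L,\zeta}$ be the function $(z_0,\dots,z_L)\mapsto\Psi(z_0,\dots,z_L,\zeta)$. Let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm on $\Theta^{L+1}$.

\begin{lemma}\label{lem:mixed}
For every $\gamma\in(0,\gamma^\star)$ there is $C$ such that, for all $L\ge0$ and all $\zeta$,
\[
\|\Psi_{L,\zeta}\|_\infty\le C^{L+1}\|\Psi_{L,\zeta}\|_2^{\gamma}.
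\]
\end{lemma}

This is where $\gamma^\star$ arises. One step of contraction compensates for almost $\lambda/(2a)$ derivatives in the condition. The response therefore has that much smoothness in all lags simultaneously.

\subsection{Recovery of Steady States from Transients}\label{sec:transfer}

\begin{theorem}\label{thm:transfer}
Let $a<\infty$ and $\gamma\in(0,\gamma^\star)$, and let Assumption~\ref{ass:inflow} hold. There is $C$ such that the following holds for all $\pi,\pi'\in\mathcal P$, $u\in\U$, and integers $t\ge0$, $b\ge1$. With $Z=(\theta_{t+b},\dots,\theta_{t+1},0,0,\dots)$,
\[
\sup_z\|H_\pi(u,z)-H_{\pi'}(u,z)\|\le
C\,\E\big[\|H_\pi(u,Z)-H_{\pi'}(u,Z)\|^2\,\big|\,\theta_1,\dots,\theta_t\big]^{\gamma/2}+C\rho^b .
\]
In particular, the right-hand side bounds $\sup_\theta\|h_\pi(u,\theta)-h_{\pi'}(u,\theta)\|$.
\end{theorem}

Thus a model in $\mathcal P$ that predicts the transients also predicts the steady states, even if its internal dynamics are wrong. The plants constructed for Theorem~\ref{thm:lower}(i) show that the inequality fails for $\gamma>\gamma^\star$.

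\subsection{Expected Dynamic Regret}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold. For every $\varepsilon>0$ there is $C$ such that Algorithm~\ref{alg} satisfies the following bounds for every comparator.
\begin{enumerate}
\item[(i)] Suppose that the conditions are independent and every $F_t$ is convex, or that every $\tilde J(\cdot,\theta)$ is convex. Then
\[
\E[\reg(T)]\le CT^{\nu+\varepsilon}+C\sqrt{T\Delta_T\log T}.
\]
\item[(ii)] Without convexity or independence,
\[
\E[\reg(T)]\le CT^{\nu+\varepsilon}+C\sqrt{TS_T}\,\log T .
\]
\end{enumerate}
\end{theorem}

The first term is the cost of learning steady states from transients. The second is the cost of a moving optimum, which is present even with an exact model.

\begin{remark}
Suppose that the conditions are independent and that each $F_t$ is $\mu$-strongly convex with minimizer $u_t^\star$. Then $\sum_t\E\|u_t-u_t^\star\|^2\le(2/\mu)\E[\reg(T)]$. The average tracking error therefore vanishes whenever $a<\infty$ and $\Delta_T=o(T/\log T)$, although the fluctuations persist. In Example~\ref{ex:bias}, the regret falls from at least $T/18$ to at most $T^{1/2+o(1)}$.
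\end{remark}

\subsection{Lower Bounds and the Minimax Rate}\label{sec:lower}

Here we take $p=m=1$, $\U=[-1,1]$, and $c_0\le1/2$. The conditions are independent, and $u_t^\star$ minimizes $F_t$.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,1)$. The following statements hold for all large $T$ and every randomized controller, even one that measures $x_t$. In each instance, every $F_t$ is convex.
\begin{enumerate}
\item[(i)] Let $J=y$ and $w_t\sim N(0,\sigma^2)$ with $\sigma>0$. For any $n\ge1$ and $a\in[0,\infty]$, some plant in $\mathcal P$ forces $\E[\reg(T)]\ge T^{\nu-\varepsilon}$ under uniformly distributed conditions.
\item[(ii)] Let $J=y$ and $1\le S\le T$. For a known plant in $\mathcal P$, some inflow with $S_T\le S-1$ and $\Delta_T\le2(S-1)$ forces $\E[\reg(T)]\ge c\sqrt{TS}$.
\item[(iii)] Let $J=y+u^2/2$, $n=1$, and $w_t=0$. Replace the bounds $M_k$ by the requirement that derivatives up to a fixed order $R$ are at most $1$. Some plant then forces $\E[\reg(T)]\ge Te^{-C\sqrt{\log T}}$ under uniform conditions. This remains true if the controller receives all derivatives of $f$ and $g$ at every visited point.
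\item[(iv)] Let $J=y$, $d=1$, and $w_t=0$. There is a sequence $(M_k)$ with $a=0$, independent of $T$, for which some plant with $n=O(\log T)$ states forces $\E[\reg(T)]\ge cT^{1-\varepsilon}$ under uniform conditions.
\end{enumerate}
\end{theorem}

The instances in (iii), with $R\ge2$, satisfy the standing assumptions of~\cite{s2fo}. Hence no method that linearizes only along the trajectory can guarantee regret $O(T^{1-\varepsilon})$ under those assumptions.

Parts (i) and (ii), with $S=1+\lfloor\Delta/2\rfloor$, combine with Theorem~\ref{thm:upper}(i) to give the minimax rate.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:lower}(i), consider all plants in $\mathcal P$ and all independent inflows satisfying Assumption~\ref{ass:inflow} for which the $F_t$ are convex and $\Delta_T\le\Delta$. Uniformly in $0\le\Delta\le T$, the minimax expected regret is
\[
T^{o(1)}\Big(T^{\,1-\frac{\lambda}{2(\lambda+ad)}}+\sqrt{T\Delta}\Big).
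\]
For $\Delta=0$, it is $T^{1/2+o(1)}$ if and only if $a=0$, and it is $T^{1-o(1)}$ if and only if $a=\infty$.
\end{corollary}

\section{Conclusion}

Feedback can find a stochastic steady-state optimum while the plant stays away from equilibrium. The optimal regret exponent is determined by the single number $ad/\lambda$, which combines the smoothness of the plant, its contraction rate, and the dimension of the inflow. The speed of the fluctuations does not affect it.

The result describes what the measurements make possible, and it is not yet a practical wind farm controller. Algorithm~\ref{alg} enumerates $\exp(T^{o(1)})$ models. The subpolynomial factors depend on $n$, and Theorem~\ref{thm:lower}(iv) shows that they must. An efficient controller with the same exponent remains to be found.

\section*{Appendix}

\subsection{Proofs in Section~\ref{sec:pre}}

\subsubsection*{Proof of Lemma~\ref{lem:product}}
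Set $\psi_0=\varphi$ and $E_0=\{0\}$. For $j\ge1$, let $E_j=\mathrm{span}(\psi_0,\dots,\psi_{j-1})$, let $e_j$ be a point of $E_j$ nearest to $\mathcal S_j\psi_{j-1}$ in $\|\cdot\|$, and put $\psi_j=\mathcal S_j\psi_{j-1}-e_j$. Then
\begin{equation}\label{eq:res}
\|\psi_j\|=\mathrm{dist}(\psi_j,E_j)\le\kappa\|\psi_{j-1}\|,\qquad\|e_j\|\le2\kappa\|\psi_{j-1}\|.
\end{equation}

We first bound $\sn(e_j)$. If $\psi_{j-1}=0$, then $e_j=0$. Otherwise $\psi_0,\dots,\psi_{j-1}$ are all nonzero, and we write $e_j=\sum_{i<j}\alpha_i\psi_i$. Any vector $v=\sum_{i\le l}\alpha_i\psi_i$ satisfies $|\alpha_l|\|\psi_l\|=\mathrm{dist}(v,E_l)\le\|v\|$, and so $\|v-\alpha_l\psi_l\|\le2\|v\|$. Removing the terms of $e_j$ one at a time and using \eqref{eq:res} gives
\[
|\alpha_i|\|\psi_i\|\le2^{j-1-i}\|e_j\|\le(2\kappa)^{j-i}\|\psi_i\|.
\]
Thus $\sum_i|\alpha_i|\le4\kappa$, and $\sn(e_j)\le4\kappa\max_{i<j}\sn(\psi_i)$. Since $\sn(\psi_j)\le\sn(\psi_{j-1})+\sn(e_j)$, induction gives $\sn(\psi_j)\le(1+4\kappa)^j\sn(\varphi)$. Moreover,
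\[
\mathcal S_{2D}\cdots\mathcal S_1\varphi=\psi_{2D}+\sum_{j=1}^{2D}\mathcal S_{2D}\cdots\mathcal S_{j+1}e_j .
\]
The seminorm of the sum is at most $((1+4\kappa)^{2D}-1)\sn(\varphi)\le(e^{1/10}-1)\sn(\varphi)\le\sn(\varphi)/8$.

It remains to show that $\|\psi_{2D}\|\le\epsilon^D\|\varphi\|$. Assume $\psi_{2D}\ne0$, and let $v_j=\mathcal S_j\psi_{j-1}/\|\psi_{j-1}\|\in E_{j+1}$. Then $\|v_j\|_+\le\kappa$. By the Hahn--Banach theorem, there are functionals $\Lambda_i$ of norm one that vanish on $E_i$ and satisfy $\Lambda_i(\psi_i)=\|\psi_i\|$. The matrix $\mathsf M=(\Lambda_i(v_j))_{i,j=1}^{2D}$ is triangular with diagonal entries $\|\psi_j\|/\|\psi_{j-1}\|$. Hence $\det\mathsf M=\|\psi_{2D}\|/\|\varphi\|$. For $\alpha\in\R^{2D}$,
\[
\|\mathsf M\alpha\|_2\le\sqrt{2D}\,\Big\|\sum_j\alpha_jv_j\Big\|,\qquad
\Big\|\sum_j\alpha_jv_j\Big\|_+\le\kappa\sqrt{2D}\,\|\alpha\|_2 .
\]
Since $2D\kappa\le1$, all singular values of $\mathsf M$ are at most $1$. By the codimension hypothesis, $\|\mathsf M\alpha\|_2\le\epsilon\|\alpha\|_2$ on a subspace of dimension at least $D$. So at least $D$ singular values are at most $\epsilon$, and $\det\mathsf M\le\epsilon^D$. \hfill$\blacksquare$

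\subsubsection*{Operator estimates}
Fix $a_1>a$ and $\bar\rho\in(\rho,1)$. Let $W_k=e^{a_1(k-1)^2}$, and choose $B\ge1$ with $M_k\le BW_k$ for all $k$. For a smooth map $\varphi$, define
\[
[\varphi]_k:=\frac{\sup\|D^k\varphi\|}{k!\,W_k},\qquad|\varphi|_\tau:=\sum_{k\ge1}[\varphi]_k\tau^k .
\]
Note that $|\varphi|_{s\tau}\le s|\varphi|_\tau$ for $0<s\le1$. If $k_1+\dots+k_j=k$ with all $k_i\ge1$, then $(j-1)+\sum_i(k_i-1)=k-1$, and hence $W_j\prod_iW_{k_i}\le W_k$. The Fa\`a di Bruno formula therefore gives
\[
[\varphi\circ\psi]_k\le\sum_{j\ge1}[\varphi]_j\sum_{k_1+\dots+k_j=k}\ \prod_i[\psi]_{k_i},
\qquad\text{so that}\qquad|\varphi\circ\psi|_\tau\le|\varphi|_{|\psi|_\tau}.
\]

Let $\tau_0=(\bar\rho-\rho)/(3B)$. For fixed $u$ and $\omega$, the map $\hat f(x,\vartheta)=f(x,u,\tau_0\vartheta,\omega)$ has $[\hat f]_1\le\rho+B\tau_0$ and $[\hat f]_k\le B$. Hence $|\hat f|_\tau\le\bar\rho\tau$ and $|\varphi\circ\hat f|_\tau\le|\varphi|_{\bar\rho\tau}$ for $\tau\le\tau_0$. For $\varphi:X\to\R$, define
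\[
(\K_\theta\varphi)(x):=\E_\omega\,\varphi(f(x,u,\theta,\omega)).
\]
Averaging over $\omega$, we obtain, for $\tau\le\tau_0$, $k\ge0$, and $q\ge1$,
\begin{align}
|\K_\theta\varphi|_\tau&\le|\varphi|_{\bar\rho\tau},\label{eq:gain}\\
\|D_\theta^qD_x^k\K_\theta\varphi\|&\le(k+q)!\,W_{k+q}\,\tau_0^{-k-2q}\,|\varphi|_{\bar\rho\tau_0}.\label{eq:mixedder}
\end{align}
By \eqref{eq:H}, $\E(\K_\theta\varphi)(\xi_\pi(\zeta))=\E\varphi(\xi_\pi(\theta,\zeta))$. Let $G_\theta$ be the coordinate of $g(\cdot,u,\theta)$ that defines $\Psi$, and mark the objects of $\pi'$ with primes. Then
\begin{equation}\label{eq:rep}
\Psi(z_0,\dots,z_L,\zeta)=\E(\K_{z_L}\cdots\K_{z_1}G_{z_0})(\xi_\pi(\zeta))-\E(\K'_{z_L}\cdots\K'_{z_1}G'_{z_0})(\xi_{\pi'}(\zeta)).
\end{equation}

\subsubsection*{Proof of Lemma~\ref{lem:memory}}
Fix an integer $R\ge2$. Let $D$ be large, and put $s=D^{-1/(2n)}$ and $\kappa=1/(80D)$. Let $E$ consist of the pairs $(\varphi,\varphi')$ of smooth functions on $X$, each taken modulo constants, for which
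\[
\|(\varphi,\varphi')\|_+:=|\varphi|_{\tau_0}+|\varphi'|_{\tau_0}<\infty.
\]
Define $\|\cdot\|$ in the same way with $s\tau_0$ in place of $\tau_0$. Let $\sn(\varphi,\varphi')$ be the supremum minus the infimum, over $\zeta$, of $\E\varphi(\xi_\pi(\zeta))-\E\varphi'(\xi_{\pi'}(\zeta))$. Since $X$ has diameter $2$, we may take $C_{\sn}=2/(s\tau_0)$. The operator $(\K_\theta,\K'_\theta)$ does not increase $\sn$, because it restricts $\zeta$ to sequences that begin with $\theta$.

We now verify the codimension hypothesis. Take a $\varrho$-net of $X$ with $\varrho=s\tau_0/W_R$ and at most $(3/\varrho)^n$ points. Require all derivatives of $\varphi$ and $\varphi'$ of orders $1,\dots,R-1$ to vanish on it. These are at most $C_R\sqrt D\le D$ linear conditions. For $1\le k\le R$, Taylor's theorem gives $\sup\|D^k\varphi\|\le\sup\|D^R\varphi\|\,\varrho^{R-k}/(R-k)!$. Therefore
\[
[\varphi]_k\le\binom Rk(s\tau_0)^{R-k}[\varphi]_R,\qquad
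\sum_{k=1}^R[\varphi]_k(s\tau_0)^k\le(2s)^R[\varphi]_R\tau_0^R .
\]
For $k>R$ we have $s^k\le(2s)^R$. Hence the hypothesis holds with $\epsilon=(2s)^R$.

Let $l$ be the least integer with $\bar\rho^{\,l}\le\kappa s$. Then $l\le C_0\log D$, where $C_0$ does not depend on $R$. By \eqref{eq:gain}, any product $\mathcal S$ of $l$ operators $(\K_\theta,\K'_\theta)$ satisfies $\|\mathcal S\cdot\|_+\le\kappa\|\cdot\|$.

Suppose that $L\ge2C_0D\log D$. Group the operators for $z_1,\dots,z_{2Dl}$ into $2D$ such products, and apply Lemma~\ref{lem:product} to $(G_{z_0},G'_{z_0})$. This pair has seminorm at most $2\|\Psi\|_\infty$ and norm at most $Cs$. The remaining operators do not increase $\sn$. By \eqref{eq:rep},
\[
|\Psi(z)-\Psi(z')|\le\tfrac14\|\Psi\|_\infty+C(2s)^{RD}.
\]
For large $L$, choose the largest $D$ with $2C_0D\log D\le L$. Then $D\log D\ge L/(4C_0)$ and $2s\le D^{-1/(4n)}$. Hence $(2s)^{RD}\le\exp(-RL/(16nC_0))$, and it suffices to take $R\ge16nC_0\Gamma$. The finitely many smaller values of $L$ are covered by increasing $C_\Gamma$. \hfill$\blacksquare$

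\subsubsection*{Proof of Lemma~\ref{lem:mixed}}
Since $\gamma<\gamma^\star$, there is $r>0$ with $2ar<\lambda$ and $\iota:=r(1-\gamma)-\gamma d/2>0$. Choose $a_1$ and $\bar\rho$ in the operator estimates so that
\begin{equation}\label{eq:balance}
\bar\rho\,e^{2a_1r}<1.
\end{equation}
Fix an integer $q>r$. Let $P_j$ be the orthogonal projection of $L^2(\Theta)$ onto the functions that are polynomials of degree less than $q$ on each dyadic cube of side $2^{-j}$. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. By scaling, the kernels satisfy
\begin{equation}\label{eq:kernel}
\|Q_j(\theta,\cdot)\|_1\le C,\qquad\|Q_j(\theta,\cdot)\|_2\le C2^{jd/2}.
\end{equation}
For a smooth, possibly vector-valued $\psi$, this gives $\|Q_j\psi\|_\infty\le C\|\psi\|_\infty$. For $j\ge1$, Taylor's theorem on each cube also gives $\|Q_j\psi\|_\infty\le C2^{-jq}\|D^q\psi\|_\infty$. A weighted geometric mean of the two bounds is
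\begin{equation}\label{eq:interp}
\|Q_j\psi\|_\infty\le C2^{-jr}\|\psi\|_\infty^{1-r/q}\|D^q\psi\|_\infty^{r/q}\qquad(j\ge1).
\end{equation}

Define $\|\varphi\|_*:=\sup|\varphi|+|\varphi|_{\bar\rho\tau_0}$ and $\K^{(j)}_\theta:=\int Q_j(\theta,\theta')\K_{\theta'}\,d\theta'$, and define $G^{(j)}_\theta$ likewise. We claim that
\begin{equation}\label{eq:pieces}
\|\K_\theta^{(j)}\varphi\|_*\le C2^{-jr}\|\varphi\|_*,\qquad\|G_\theta^{(j)}\|_*\le C2^{-jr}.
\end{equation}
Let $\|\varphi\|_*\le1$, $k\ge0$, $U_k=k!\,W_k\tau_0^{-k}$, and $\psi(\theta)=D_x^k\K_\theta\varphi(x)$. By \eqref{eq:gain}, \eqref{eq:mixedder}, and $W_{k+q}\le Ce^{2a_1qk}W_k$,
\[
\|\psi\|_\infty\le CU_k,\qquad\|D^q\psi\|_\infty\le C(k+1)^qe^{2a_1qk}U_k .
\]
Using \eqref{eq:interp} for $j\ge1$ and \eqref{eq:kernel} for $j=0$, we get $\|D_x^k\K_\theta^{(j)}\varphi\|\le C2^{-jr}(k+1)^re^{2a_1rk}U_k$. Consequently,
\[
\|\K_\theta^{(j)}\varphi\|_*\le C2^{-jr}\sum_{k\ge0}(k+1)^r\big(\bar\rho e^{2a_1r}\big)^k,
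\]
and the series converges by \eqref{eq:balance}. The function $\psi(\theta)=D_x^kG_\theta(x)$ obeys the same two estimates, because $M_k\le BW_k$. This proves \eqref{eq:pieces}.

For $\mathbf j=(j_0,\dots,j_L)$, let $|\mathbf j|=\sum_kj_k$ and $\Psi_{\mathbf j}=(Q_{j_0}\otimes\dots\otimes Q_{j_L})\Psi_{L,\zeta}$. This function is given by \eqref{eq:rep} with $G^{(j_0)}$ and $\K^{(j_k)}$ in place of $G$ and $\K$, and likewise for $\pi'$. From \eqref{eq:pieces}, and separately from \eqref{eq:kernel} and the Cauchy--Schwarz inequality,
\[
\|\Psi_{\mathbf j}\|_\infty\le C^{L+1}2^{-r|\mathbf j|},\qquad
\|\Psi_{\mathbf j}\|_\infty\le C^{L+1}2^{d|\mathbf j|/2}\|\Psi_{L,\zeta}\|_2 .
\]
Hence $\|\Psi_{\mathbf j}\|_\infty\le C^{L+1}2^{-\iota|\mathbf j|}\|\Psi_{L,\zeta}\|_2^\gamma$. Since $\Psi_{L,\zeta}$ is continuous, $P_j^{\otimes(L+1)}\Psi_{L,\zeta}$ converges to it uniformly, so $\Psi_{L,\zeta}=\sum_{\mathbf j}\Psi_{\mathbf j}$. Finally, $\sum_{\mathbf j}2^{-\iota|\mathbf j|}=(1-2^{-\iota})^{-(L+1)}$. \hfill$\blacksquare$

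\subsection{Proofs in Section~\ref{sec:transfer}}

\subsubsection*{Proof of Theorem~\ref{thm:transfer}}
It suffices to treat one coordinate $\Psi$. Let $\epsilon=\|\Psi\|_\infty>0$, attained at $z^*$, and let $Y=\E[\Psi(Z)^2\mid\theta_1,\dots,\theta_t]$. Fix $\gamma_1\in(\gamma,\gamma^\star)$, and let $\Gamma\ge\lambda$ be chosen below. Let $L\ge0$ be the least integer with $C_\Gamma e^{-\Gamma L}\le\epsilon/4$. Minimality and $\epsilon\le2M_0$ give $e^{\Gamma L}\le C/\epsilon$. If $L\ge b$, then $\epsilon\le C\rho^b$ and we are done.

Suppose that $L<b$. Lemma~\ref{lem:memory} gives $|\Psi(z_0^*,\dots,z_L^*,\zeta)|\ge\epsilon/2$ for every tail $\zeta$. By Lemma~\ref{lem:mixed},
\[
\epsilon/2\le C^{L+1}\inf_\zeta\|\Psi_{L,\zeta}\|_2^{\gamma_1}.
\]
Given the conditions up to time $t+b-L-1\ge t$, the tail of $Z$ is fixed. By Assumption~\ref{ass:inflow}, the conditional law of its first $L+1$ entries dominates $c_0^{L+1}$ times Lebesgue measure. Thus $Y\ge c_0^{L+1}\inf_\zeta\|\Psi_{L,\zeta}\|_2^2$.

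It follows that $\epsilon\le C_1^{L+1}Y^{\gamma_1/2}$, where $C_1\ge1$ does not depend on $\Gamma$. With $\varkappa=(\log C_1)/\Gamma$, we have $C_1^L\le(C/\epsilon)^\varkappa$, and so $\epsilon^{1+\varkappa}\le CY^{\gamma_1/2}$. Choose $\Gamma$ so that $\gamma_1/(1+\varkappa)\ge\gamma$. Since $Y\le4M_0^2$, we conclude that $\epsilon\le CY^{\gamma/2}$. \hfill$\blacksquare$

\subsection{Proofs in Section~\ref{sec:upper}}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}
If $a=\infty$, then $\nu=1$ and there is nothing to prove. Otherwise, fix $\gamma\in(0,\gamma^\star)$ and an integer $R\ge2$.

\emph{Step 1: the model set.}
A ball of $C^R$ functions on a bounded convex subset of $\R^k$ with nonempty interior has metric entropy $O(\epsilon^{-k/R})$ in the uniform norm~\cite[Thm.~2.7.1]{vdvw}. This applies to $\mathcal P$ for every $R$, so $\log|\mathcal I|\le T^{o(1)}$. Let $\pi^\circ\in\mathcal N$ be within $T^{-2}$ of the true plant. By contraction,
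\begin{equation}\label{eq:net}
\sup\|H_{\pi^\circ}-H\|\le CT^{-2}.
\end{equation}
Let $i^\circ$ be any candidate whose model is $\pi^\circ$.

We also need regularity in $u$. Consider the iterates $x_{l+1}(u)=f(x_l(u),u,\theta,\omega_l)$ started at zero. By the chain rule, $\|D^kx_{l+1}\|$ is at most $\rho\|D^kx_l\|$ plus a polynomial in $M_1,\dots,M_k$ and the norms of the lower derivatives of $x_l$. Induction on $k$ bounds each derivative uniformly in $l$. By averaging and the Arzel\`a--Ascoli theorem, each derivative of $h_\pi(\cdot,\theta)$ is bounded uniformly in $\pi$ and $\theta$.

Let $\Phi(u)\in\R^{D_u}$ list a basis of the piecewise polynomials of degree less than $R$ on a grid of side $T^{-1/R}$. Then $D_u\le CT^{p/R}$. By Taylor's theorem, every coordinate of $h_\pi(\cdot,\theta)-h(\cdot,\theta)$ is within $C/T$ of a linear function of $\Phi$.

\emph{Step 2: the weights.}
Let $\mathcal F_{j-1}$ contain the random numbers of the laws and everything that occurs before block $j$, including its initial state. Let $\mathcal G_j$ contain in addition $i_j$ and the conditions in $I_j$. Given $\mathcal F_{j-1}$, these conditions are independent of $i_j$, and their law depends only on the earlier conditions. Define
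\[
\bar y_j=\E[y_{jb}\mid\mathcal G_j],\qquad\epsilon_j=y_{jb}-\bar y_j,\qquad\delta_j(i)=\hat y_j(i)-\bar y_j .
\]
By contraction and the choice of $b$,
\begin{equation}\label{eq:burn}
\|\bar y_j-H(\bar u_j,Z_j)\|\le2M_1\rho^{b-1}\le CT^{-2}.
\end{equation}
By Hoeffding's lemma, $\E[e^{v^\top\epsilon_j}\mid\mathcal G_j]\le e^{(\sigma^2+M_0^2)\|v\|^2/2}$.

Write $\langle\cdot\rangle_j$ for the average over $i\sim\mu_j$. The update is $\mu_{j+1}\propto\mu_je^{-\ell_j}$ with $\ell_j=\eta\hat J_j+\beta\|\delta_j\|^2-2\beta\epsilon_j^\top\delta_j$. The normalizing constants telescope, so
\begin{equation}\label{eq:tel}
-\log|\mathcal I|-\sum_j\ell_j(i^\circ)\le\sum_j\log\langle e^{-\ell_j}\rangle_j .
\end{equation}
We have $|\eta\hat J_j|\le1$ and $\beta\|\delta_j\|^2/2\le1/4$. We apply Jensen's inequality and the bound on $\epsilon_j$, and then $e^{-x}\le1-x+x^2$ for $x\ge-1$. This gives
\begin{align*}
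\E\big[\log\langle e^{-\ell_j}\rangle_j\mid\mathcal G_j\big]
&\le\log\big\langle e^{-\eta\hat J_j-\beta\|\delta_j\|^2/2}\big\rangle_j\\
&\le-\eta\langle\hat J_j\rangle_j-\tfrac\beta4\langle\|\delta_j\|^2\rangle_j+2\eta^2B_J^2 .
\end{align*}
Put $\mathcal D_j=\E[\langle\|\delta_j\|^2\rangle_j\mid\mathcal F_{j-1}]$ and $\mathcal D=\sum_j\E\mathcal D_j$. Conditional independence gives $\E\langle\hat J_j\rangle_j=\E\hat J_j(i_j)$. By \eqref{eq:net} and \eqref{eq:burn}, $\|\delta_j(i^\circ)\|\le CT^{-2}$. Taking expectations in \eqref{eq:tel}, dividing by $\eta$, and using $\nu\ge1/2$, we obtain
\begin{equation}\label{eq:weights}
\sum_j\E[\hat J_j(i_j)-\hat J_j(i^\circ)]\le CN^\nu(1+\log|\mathcal I|)-cN^\nu\mathcal D .
\end{equation}

\emph{Step 3: the steady-state error of the sampled model.}
Let $\err_i(u)=\max_\theta\|h_{\pi_i}(u,\theta)-h(u,\theta)\|_\infty$. Condition on $\mathcal F_{j-1}$, and abbreviate $\mu=\mu_j$ and $v(i)=v_j(i)$. Theorem~\ref{thm:transfer} and \eqref{eq:burn} give
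\[
\err_i(v(i'))^2\le C\big(\E[\|\delta_j(i)\|^2\mid\mathcal F_{j-1},\,i_j=i']+T^{-2}\big)^\gamma.
\]
By Jensen's inequality,
\begin{equation}\label{eq:cross}
\sum_{i,i'}\mu(i)\mu(i')\,\err_i(v(i'))^2\le C(\mathcal D_j+T^{-2})^\gamma .
\end{equation}

We need the error of each model at its own proposal. For each $i$, choose the condition and the coordinate that attain $\err_i(v(i))$. Step 1 gives a vector $\alpha_i$ such that
\[
\err_i(v(i))\le|\alpha_i^\top\Phi(v(i))|+C/T,\qquad|\alpha_i^\top\Phi(u)|\le\err_i(u)+C/T\quad(u\in\U).
\]
Let $\Phi_i=\Phi(v(i))$ and $\Sigma=\sum_i\mu(i)\Phi_i\Phi_i^\top$. Each $\Phi_i$ lies in the range of $\Sigma$, and $\sum_i\mu(i)\Phi_i^\top\Sigma^\dagger\Phi_i\le D_u$. The Cauchy--Schwarz inequality yields
\[
\Big(\sum_i\mu(i)|\alpha_i^\top\Phi_i|\Big)^2\le D_u\sum_i\mu(i)\,\alpha_i^\top\Sigma\alpha_i
=D_u\sum_{i,i'}\mu(i)\mu(i')(\alpha_i^\top\Phi_{i'})^2 .
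\]
With \eqref{eq:cross}, this gives $\E[\err_{i_j}(\bar u_j)\mid\mathcal F_{j-1}]\le C\sqrt{D_u}(\mathcal D_j+T^{-2})^{\gamma/2}$. Summing over $j$ and applying Jensen's inequality again,
\begin{equation}\label{eq:err}
\sum_j\E\,\err_{i_j}(\bar u_j)\le C\sqrt{D_u}\,N^{1-\gamma/2}(\mathcal D+1)^{\gamma/2}
\le C\sqrt{D_u}\,N^{1-\gamma/2}\sqrt{\mathcal D+1}.
\end{equation}

The true average cost in block $j$ is at most $\hat J_j(i_j)+C\,\err_{i_j}(\bar u_j)$. We add \eqref{eq:weights} to a constant multiple of \eqref{eq:err} and maximize over $\mathcal D\ge0$. Using \eqref{eq:net} and $2-\gamma-\nu=\nu+\gamma^\star-\gamma$, we find
\begin{equation}\label{eq:master}
\E\sum_j\sum_{t\in I_j}\big(\tilde J(u_t,\theta_t)-\tilde J(v_j(i^\circ),\theta_t)\big)
\le CbN^\nu\big(1+\log|\mathcal I|+D_uN^{\gamma^\star-\gamma}\big)\le CT^{\nu+\varepsilon}.
\end{equation}
The last inequality holds once $R$ is large and $\gamma$ is close to $\gamma^\star$.

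\emph{Step 4: the choice of law.}
The steps after time $Nb$ cost at most $Cb$. Let $v_j=v_j(i^\circ)$, and let $v_j^\star$ be the value of the comparator at the start of $I_j$.

For (i), we may assume $\Delta_T\le T/b$, since otherwise the bound is trivial. Replacing the comparator by $(v_j^\star)$ costs at most $Cb\Delta_T\le C\sqrt{bT\Delta_T}$. For a gradient law, put $g_j=\sum_{t\in I_j}\nabla_u\tilde J_{\pi^\circ}(v_j,\theta_t)$, so that $\|g_j\|\le Cb$. As in~\cite{zinkevich}, we sum the inequalities
\[
2\alpha g_j^\top(v_j-v_j^\star)\le\|v_j-v_j^\star\|^2-\|v_{j+1}-v_j^\star\|^2+\alpha^2\|g_j\|^2
\]
to obtain $\sum_jg_j^\top(v_j-v_j^\star)\le C(1+\Delta_T)/\alpha+C\alpha bT$. One of the step sizes in $\mathcal A$ makes this at most $C\sqrt{bT(1+\Delta_T)}$.

The function $\phi(s)=(\tilde J_{\pi^\circ}-\tilde J)(v_j+s(v_j^\star-v_j),\theta_t)$ on $[0,1]$ is bounded by $CT^{-2}$ and has a $C$-Lipschitz derivative. Comparing $\phi(0)$ with $\phi(1/T)$ gives $|\phi'(0)|\le C/T$. Replacing the model gradients by the true gradients therefore changes the sum by at most $C$. Finally,
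\[
\E[\tilde J(v_j,\theta_t)-\tilde J(v_j^\star,\theta_t)]\le\E[\nabla_u\tilde J(v_j,\theta_t)^\top(v_j-v_j^\star)]\qquad(t\in I_j).
\]
This is immediate if $\tilde J(\cdot,\theta)$ is convex. In the independent case it follows from the convexity of $F_t$, because $v_j$ depends only on earlier conditions. Adding \eqref{eq:master} proves (i).

For (ii), we may assume $S_T\le T/b$. Replacing the comparator by $(v_j^\star)$ and rounding to $\mathcal V$ costs at most $C(1+bS_T)\le C(1+\sqrt{bTS_T})$. The result is an expert of the switching law with $S=\min\{S_T,N-1\}$. This law has $n_{\rm ex}\le(N|\mathcal V|)^{S+1}$ experts. For any fixed sequence of losses in $[0,1]$, exponential weights has expected regret at most $\sqrt{(N/2)\log n_{\rm ex}}$ \cite[Thm.~2.2]{cbl}. Our losses have range $2bB_J$ and are independent of the random numbers of the law. Its regret is thus at most $C\sqrt{T(1+S_T)}\log T$ for the model $\pi^\circ$, and by \eqref{eq:net} also for the true plant. Adding \eqref{eq:master} proves (ii). \hfill$\blacksquare$

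\subsection{Proofs in Section~\ref{sec:lower}}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}
We use pairs of instances with $\E h_\pm(u,\theta_t)=\pm su$, where $0<s\le1$. Suppose that the laws of the controller's record in the two instances are within $1/2$ in total variation. For $J=y$, the two excess costs of any input sum to $2s$. For $J=y+u^2/2$, they sum to at least $s^2$. In one of the two instances, therefore,
\begin{equation}\label{eq:twopoint}
\E[\reg(T)]\ge sT/2\qquad\text{or}\qquad\E[\reg(T)]\ge s^2T/4,
\end{equation}
respectively. Fix a smooth cutoff $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and satisfies $|\chi^{(k)}|\le C^{k+1}(k!)^2$.

\emph{Part (i).}
If $a=0$, take $f=0$ and $g_\pm=\pm su$ with $s=\sigma/(2\sqrt T)$. The Kullback--Leibler divergence between the records is at most $1/2$. Pinsker's inequality and \eqref{eq:twopoint} give the claim.

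Now let $a>0$, and fix a finite $a'\in(0,a)$. We use one state and set any others to zero. Let $\bar\theta$ be the mean of the coordinates of $\theta$, and let $\delta=e^{-\ell}$ with $\ell\ge1$. Take $x_1=1$ and
\begin{equation}\label{eq:hard}
f=\rho x+(1-\rho)\bar\theta,\qquad g_\pm=\pm A\,u\,\chi(x/\delta).
\end{equation}
Then $\|D^kg_\pm\|\le AC^{k+1}(k!)^2e^{k\ell}$. We have $k\ell\le a'k^2+\ell^2/(4a')$, and the ratio $C^{k+1}(k!)^2e^{a'k^2}/M_k$ is bounded in $k$. Both plants therefore lie in $\mathcal P$ for $A=ce^{-\ell^2/(4a')}$. The steady state is $x=\bar\theta$, so
\[
s=A\,\E\chi(\bar\theta/\delta)\ge A(\delta/2)^d .
\]

The state does not depend on the inputs, and equals
\[
x_t=\rho^{t-1}+(1-\rho)\sum_{k=0}^{t-2}\rho^k\bar\theta_{t-1-k}.
\]
If $x_t<\delta$, then $t-1>\ell/\lambda$. Moreover, for $0\le k\le\lfloor\ell/\lambda\rfloor$, every coordinate of $\theta_{t-1-k}$ is then at most $de^{-\ell+\lambda k}/(1-\rho)$. Since $\sum_{k=0}^{\lfloor\ell/\lambda\rfloor}(\ell-\lambda k)\ge\ell^2/(2\lambda)$,
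\begin{equation}\label{eq:small}
\mathbb P(x_t<\delta)\le\bar q:=\exp\Big(-\frac{d\ell^2}{2\lambda}+C\ell\Big).
\end{equation}
The two output maps agree when $x_t\ge\delta$. By the chain rule, the divergence between the records is at most $2TA^2\bar q/\sigma^2$. For a small $\varepsilon'>0$, choose $\ell$ so that
\[
\frac{\ell^2}{2}\Big(\frac1{a'}+\frac d\lambda\Big)=(1+\varepsilon')\log T .
\]
Then the divergence tends to zero, $\delta=T^{-o(1)}$, and $A=cT^{-(1+\varepsilon')\lambda/(2(\lambda+a'd))}$. Taking $a'$ close to $a$ (large if $a=\infty$) and $\varepsilon'$ small, we obtain the claim from \eqref{eq:twopoint}.

\emph{Part (ii).}
Take $f=0$ and $g=u(2\theta^{(1)}-1)/4$, where $\theta^{(1)}$ is the first coordinate of $\theta$. Split time into $S$ segments whose lengths differ by at most one. On each segment, draw the conditions from the density $1\pm\epsilon(2\theta^{(1)}-1)$, with an independent fair sign for each segment. Take $\epsilon=c\sqrt{S/T}\le1/2$. Then $F_t(u)=\pm\epsilon u/12$. Flipping the sign of one segment changes the law of the record by a divergence of at most $C\epsilon^2T/S\le1/2$. The two-point argument, applied to each segment, shows that the regret averaged over the signs is at least $\epsilon T/24$.

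\emph{Part (iii).}
Use \eqref{eq:hard} with $A=c\delta^R$, so that the derivatives up to order $R$ are at most $1$. By \eqref{eq:small}, a choice $\ell=C\sqrt{\log T}$ gives $T\bar q\le1/2$. With probability at least $1/2$, we then have $x_t\ge\delta$ for all $t\le T$. On this event, $g_\pm$ and all their derivatives vanish at every visited point, so the two records coincide. The second bound in \eqref{eq:twopoint} gives $\E[\reg(T)]\ge cT\delta^{2(R+d)}$.

\emph{Part (iv).}
Let $\delta=(\rho/2)^{1/\varepsilon}$ and $n=\lceil\log(2T)/\log(1/\delta)\rceil$. Start at $x=0$ and take
\[
f=\tfrac\rho2\,\chi(\theta/\delta)\,\big(1,x^{(1)},\dots,x^{(n-1)}\big),\qquad g_\pm=\pm u\,x^{(n)}.
\]
These plants satisfy Assumption~\ref{ass:plant} with $M_k=C^{k+1}(k!)^2$, where $C$ does not depend on $n$. The coordinate $x_t^{(n)}$ is nonzero only if the last $n$ conditions are all below $\delta$. The two records thus coincide with probability at least $1-T\delta^n\ge1/2$. At steady state, $x^{(n)}=(\rho\chi(\theta/\delta)/2)^n$, so $s\ge(\delta/2)(\rho/2)^n\ge cT^{-\varepsilon}$. The claim follows from \eqref{eq:twopoint}. \hfill$\blacksquare$

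\begin{thebibliography}{99}
\bibitem{hauswirth} A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. D\"orfler, ``Optimization algorithms as robust feedback controllers,'' \emph{Annu. Rev. Control}, vol.~57, 2024.
\bibitem{s2fo} S. Huang and S. Grammatico, ``Stochastic sequential feedback optimization for wind farm control under time-varying inflow,'' arXiv:2610.04055, 2026.
\bibitem{sfo} S. Huang and S. Grammatico, ``Sequential feedback optimization with application to wind farm control,'' arXiv:2507.15127, 2025.
\bibitem{colombino} M. Colombino, E. Dall'Anese, and A. Bernstein, ``Online optimization as a feedback controller: Stability and tracking,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, 2020.
\bibitem{bianchin} G. Bianchin, M. Vaquero, J. Cort\'es, and E. Dall'Anese, ``Online stochastic optimization for unknown linear systems: Data-driven synthesis and controller analysis,'' arXiv:2108.13040, 2021.
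\bibitem{hefree} Z. He, S. Bolognani, J. He, F. D\"orfler, and X. Guan, ``Model-free nonlinear feedback optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.
\bibitem{hegray} Z. He, S. Bolognani, M. Muehlebach, and F. D\"orfler, ``Gray-box nonlinear feedback optimization,'' arXiv preprint, 2024.
\bibitem{robert} G. Robert and G. Bianchin, ``Direct search methods for online nonconvex optimization under inexact bandit feedback,'' arXiv:2608.08979, 2026.
\bibitem{carnevale} G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, ``Timescale separation through the lens of operator theory,'' arXiv:2608.02443, 2026.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{zhang} T. Zhang, ``Feel-Good Thompson sampling for contextual bandits and reinforcement learning,'' \emph{SIAM J. Math. Data Sci.}, vol.~4, 2022.
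\bibitem{ziemann} I. Ziemann, H. Sandberg, and N. Matni, ``Single trajectory nonparametric learning of nonlinear dynamics,'' arXiv:2202.08311, 2022.
\bibitem{musavi} N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, ``Finite sample identification of analytic nonlinear systems,'' arXiv:2608.29908, 2026.
\bibitem{lin} Y. Lin, J. A. Preiss, F. Xie, E. Anand, S.-J. Chung, Y. Yue, and A. Wierman, ``Online policy optimization in unknown nonlinear systems,'' arXiv:2404.13009, 2024.
\bibitem{huwager} Y. Hu and S. Wager, ``Off-policy evaluation in partially observed Markov decision processes under sequential ignorability,'' \emph{Ann. Statist.}, vol.~51, 2023.
\bibitem{ruelle} D. Ruelle, ``Zeta-functions for expanding maps and Anosov flows,'' \emph{Invent. Math.}, vol.~34, 1976.
\bibitem{jezequel} M. J\'ez\'equel, ``Transfer operators for ultradifferentiable expanding maps of the circle,'' \emph{Ergodic Theory Dynam. Systems}, vol.~41, 2021.
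\bibitem{moret} I. Moret, ``A note on the superlinear convergence of GMRES,'' \emph{SIAM J. Numer. Anal.}, vol.~34, 1997.
\bibitem{dpw} R. DeVore, G. Petrova, and P. Wojtaszczyk, ``Greedy algorithms for reduced bases in Banach spaces,'' \emph{Constr. Approx.}, vol.~37, 2013.
\bibitem{dtu} D. D\~ung, V. Temlyakov, and T. Ullrich, \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.
\bibitem{russo} D. Russo and B. Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{dll} T. Dunker, M. A. Lifshits, and W. Linde, ``Small deviation probabilities of sums of independent random variables,'' in \emph{High Dimensional Probability}. Birkh\"auser, 1998.
\bibitem{boyd} S. Boyd and L. O. Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Trans. Circuits Syst.}, vol.~32, 1985.
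\bibitem{vdvw} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\end{thebibliography}

\end{document}
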